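# Globally Convergent Surplus-Based Averaging on Time-Varying Digraphs: A Converse Theorem for Continuous Anonymous Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Ishii achieved average consensus on all jointly strongly connected digraphs with a switching rule that keeps surpluses nonnegative. This note proves a converse. We consider all anonymous, time-invariant, continuous algorithms that use out-degrees and finitely many auxiliary variables, but not the network size. We require global convergence, with vanishing auxiliary variables, on every jointly strongly connected digraph. Each such algorithm has a unique "pivot" $p\in[-\infty,\infty]$ with the following property. When the auxiliary variables start at zero, the total distance of the sums "state plus surplus" from the point of the initial range nearest to $p$ never exceeds its initial value. All pivots occur, and that of Cai and Ishii is $-\infty$. It follows that no algorithm in the class commutes with both translations and change of sign. Each one overshoots the initial range by nearly $n-2$ times its length on some network of $n$ agents, and each has factorial worst-case convergence time on static digraphs.

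## I. Introduction

In the average consensus problem, $n$ agents hold real states $x(k)=[x_1(k)\cdots x_n(k)]^T$ at times $k=0,1,2,\ldots$. By exchanging information with their neighbors, they must drive every state to $x_a:=\mathbf 1^Tx(0)/n$. The standard linear iteration does this on balanced, strongly connected digraphs [1].

Cai and Ishii [2] removed the balance requirement on static digraphs. They gave each agent a surplus $s_i$ such that $\mathbf 1^T(x+s)$ is conserved, and obtained a linear algorithm that converges when a gain is sufficiently small. In [3] they added a switching rule, under which an agent may follow its neighbors downward but not upward. The point $(x_a\mathbf 1,0)$ then attracts all trajectories with $s\ge0$ on every jointly strongly connected digraph, and no parameter has to be tuned to the network. In exchange, the algorithm treats $x$ and $-x$ differently, and only its minimum state is monotone. It was also about twice as slow as the linear algorithm in the simulations of [3]. That paper attributes the slowdown to the enforcement of nonnegative surpluses and asks for faster designs.

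Our main contribution is to show that a one-sided structure is forced by the convergence guarantee itself. We allow any continuous, time-invariant, anonymous update with finitely many auxiliary variables. We assume that it converges globally to $(x_a\mathbf 1,0)$ on all jointly strongly connected digraphs of all sizes, and we assume nothing about signs, monotonicity or linearity. We prove that the algorithm then obeys exactly one member of a one-parameter family of $\ell_1$ inequalities, and that every member occurs (Theorem 1). For a translation-invariant algorithm, up to reflection, the inequality says that $x_i+s_i$ never falls below the smallest initial state, just as in [3].

For inputs on one side of the pivot, this is essentially the only restriction on what the algorithm can be made to do (Theorem 2). Hence no redesign within the class removes the asymmetry, avoids an overshoot linear in $n$, or achieves polynomial convergence time.

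The earlier limitations known to us are of a different kind. Exponential convergence times are known for particular linear iterations [4]. A limitation of the related stochastic Push-Pull method on time-varying digraphs was recently found in [5]. The closest result for a whole class of nonlinear algorithms is the $\Omega(n^2)$ time bound of [6], which treats differentiable updates of a single variable on undirected graphs. Anonymous agents that broadcast without knowing their out-degrees cannot average in general [7]. With out-degrees, push-sum [8], [9] averages symmetrically and without overshoot, but it relies on a second conserved quantity that must be initialized correctly. Algorithms that store entire communication histories [10] also lie outside our class.

The proof borrows three ideas. Deriving an entropy inequality from the absence of perpetual motion, by the Hahn–Banach theorem, is due to Feinberg and Lavine [11]. The characterization of consistent choices from intervals by a fixed peak goes back to Moulin [12]. Writing a conservation law in terms of local fluxes is familiar from lattice dynamics [13].

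Section II states the problem, and Section III describes the class of algorithms. Section IV proves the converse theorem, and Section V derives the limits on performance. Examples follow in Section VI and conclusions in Section VII.

## II. Average Consensus Problem

A *dynamic digraph* is a sequence $\mathcal G(k)=(\mathcal V,\mathcal E(k))$ of digraphs without self-loops on $\mathcal V=\{1,\ldots,n\}$. An edge $(j,i)$ means that $j$ sends to $i$. Let $\mathcal N_i^+(k)$ be the set of in-neighbors of $i$, and $d_i(k)$ its out-degree. The dynamic digraph is *jointly strongly connected* if, for some $K$, the union of any $K$ consecutive digraphs is strongly connected. A single node counts as strongly connected.

Agent $i$ stores $\xi_i=(x_i,s_i,w_i)$: its state, its surplus, and further variables $w_i\in\mathbb R^r$, where $r\ge0$ is arbitrary. The designer chooses a closed set $X\subseteq\mathbb R^{2+r}$ of admissible values. It must contain the *rest point* $[c]:=(c,0,0)$ for every $c\in\mathbb R$. For $u\in\mathbb R^n$ we write $[u]:=([u_1],\ldots,[u_n])$, and a trajectory *starts at rest* if $\xi(0)=[x(0)]$. The *load* of agent $i$ is
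$$z_i=z(\xi_i):=x_i+s_i .$$

**Definition 1.** An algorithm is *universal* if, for every $n\ge1$, every jointly strongly connected $\mathcal G(k)$ on $n$ nodes, and every $\xi(0)\in X^n$,
$$\xi_i(k)\to[x_a]\quad\text{for all } i,\qquad\text{where } x_a:=\mathbf 1^Tz(0)/n .$$

This is the global attractivity required in [3, Definition 1], without its uniformity. As there, convergence is required from all admissible values, and not only from rest.

*Problem:* Determine what all universal algorithms have in common, and how well they can perform.

## III. Surplus-Based Averaging Algorithms

At time $k$, agent $i$ sends $(\xi_i(k),d_i(k))$ to its out-neighbors and receives the multiset $M_i(k)=\{(\xi_j(k),d_j(k)):j\in\mathcal N_i^+(k)\}$. It then updates
$$\xi_i(k+1)=F\big(\xi_i(k),d_i(k),M_i(k)\big).\tag{1}$$
Throughout, an *algorithm* is a rule (1) with the following properties.

- **(A1)** The same $F$ is used by all agents, at all times, and for all $n$.
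- **(A2)** $F$ takes values in $X$.
- **(A3)** For fixed degrees, $F$ is continuous in $\xi_i$ and in the received $\xi_j$.

For example, the algorithm of [3] has $r=0$, $X=\mathbb R\times\mathbb R_+$, and
$$x_i(k+1)=x_i+\min\Big\{0,\sum_{j\in\mathcal N_i^+}a_{ij}(x_j-x_i)\Big\}+\epsilon s_i,\tag{2}$$
$$s_i(k+1)=(1-d_ib_i)s_i+\sum_{j\in\mathcal N_i^+}b_js_j-\big(x_i(k+1)-x_i\big).\tag{3}$$
Quantities without a time argument are taken at time $k$. With $a_{ij}=1/(|\mathcal N_i^+|+1)$, $b_i=1/(4(d_i+1))$ and $\epsilon=1/4$, it satisfies (A1)–(A3), and it is universal by [3, Theorem 1].

We also need a family of variants $\mathcal A_p$, $p\in[-\infty,\infty]$. For a compact interval $I$, let $\pi_I(p)$ be the point of $I$ nearest to $p$, with $\pi_I(-\infty)=\min I$ and $\pi_I(\infty)=\max I$. Let $\hat x_i:=\pi_{I_i}(p)$, where $I_i$ is the interval spanned by $x_i$ and the states of its in-neighbors. The algorithm $\mathcal A_p$ keeps (3), with the above $b_i$, and changes the state update:
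$$x_i(k+1)=\frac{x_i+\hat x_i}{2}+\frac{s_i}{4},\qquad
s_i(k+1)=\Big(\frac34-d_ib_i\Big)s_i+\sum_{j\in\mathcal N_i^+}b_js_j+\frac{x_i-\hat x_i}{2}.\tag{4}$$
We take $X=\mathbb R\times\mathbb R_+$ for $p=-\infty$, $X=\mathbb R\times\mathbb R_-$ for $p=\infty$, and $X=\mathbb R^2$ otherwise.

The first lemma shows that every universal algorithm moves load along edges, in amounts decided by the sender.

**Lemma 1.** A universal algorithm has the following properties on every digraph.

(i) The total load $\mathbf 1^Tz$ is conserved.

(ii) There are continuous functions $f_d:X\to\mathbb R$, depending only on $F$, with $f_0=0$ and
$$z_i(k+1)=z_i-d_if_{d_i}(\xi_i)+\sum_{j\in\mathcal N_i^+}f_{d_j}(\xi_j).\tag{5}$$

(iii) Every $[c\mathbf 1]$ is an equilibrium.

*Proof.* (i) Follow the given digraph by complete digraphs. Definition 1, applied at times $0$ and $1$, must give the same limit.

(ii) Let $g(\xi,d,M):=z(F(\xi,d,M))-z(\xi)$, and for $d\ge1$ let $f_d(\xi):=g([0],0,\{(\xi,d)\})$. Call an agent a *leaf* if it holds $[0]$ and has one in-neighbor and no out-neighbor. Applying (i) to an agent that sends to $d$ leaves gives $g(\xi,d,\emptyset)=-df_d(\xi)$.

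Now let $M=\{(\xi_j,d_j)\}_j$ be arbitrary. Take an agent holding $\xi$ that sends to $d$ leaves. For each $j$, add an agent holding $\xi_j$ that sends to the first agent and to $d_j-1$ new leaves. By (i),
$$g(\xi,d,M)+df_d(\xi)+\sum_j\big(-d_j+(d_j-1)\big)f_{d_j}(\xi_j)=0,$$
which is (5).

(iii) Start from $[c\mathbf 1]$ and alternate the given digraph with the complete one. The trajectory converges to $[c\mathbf 1]$, so by continuity the given digraph fixes this point. ∎

We call $f_d(\xi_i)$ the *transfer* of agent $i$ at out-degree $d$. By (5), an isolated agent keeps its load.

## IV. Converse Result and Proof

**Theorem 1.** For every universal algorithm satisfying (A1)–(A3) there is a unique $p\in[-\infty,\infty]$, its *pivot*, with the following property. On every dynamic digraph, every trajectory that starts at rest satisfies
$$\sum_{i=1}^n|z_i(k)-q|\le\sum_{i=1}^n|x_i(0)-q|\quad\text{for all }k,\tag{6}$$
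where $q=\pi_I(p)$ and $I=[\min_ix_i(0),\max_ix_i(0)]$. Conversely, every $p\in[-\infty,\infty]$ is the pivot of such an algorithm.

Suppose that $p\le m:=\min_ix_i(0)$. The right side of (6) then equals $\sum_i(z_i(k)-m)$, so (6) is equivalent to the *minimum principle*
$$z_i(k)\ge m\quad\text{for all } i,k.\tag{7}$$
For the algorithm (2)–(3), inequality (7) follows from [3, Lemma 1], so its pivot is $-\infty$. In [3] this property is built into the algorithm and convergence is deduced from it. Theorem 1 goes in the opposite direction.

For the proof, a *run* is a finite sequence of digraphs applied to some $[u]$, with any number of agents. If $v$ is the final load vector, the *profile* of the run is the continuous function
$$\Delta(t):=W_v(t)-W_u(t),\qquad\text{where } W_u(t):=\sum_i|u_i-t| .$$
Two runs can be performed on disjoint sets of agents, with the shorter one padded by empty digraphs. Hence a sum of profiles is a profile.

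The next lemma shows that two different values can always be used to spread the loads around one of them.

**Lemma 2.** For a universal algorithm and any $\alpha\neq\beta$, there is a run whose set of initial values is $\{\alpha,\beta\}$ and whose profile satisfies $\Delta\ge0$ on $\mathbb R$ and $\Delta(\alpha)+\Delta(\beta)>0$.

*Proof.* Let two agents start at $[\alpha]$ and $[\beta]$ and send to each other at every step. Their loads tend to $(\alpha+\beta)/2$. So there is a first time $k$ at which one of them, say $j$, has a transfer $\varphi:=f_1(\xi_j(k))\ne0$. At time $k$ both loads still have their initial values. Let $c\in\{\alpha,\beta\}$ be the load of $j$.

Add a third agent that starts at $[c]$ and is isolated before time $k$. At time $k$ use only the edge from $j$ to this agent. Two loads equal to $c$ become $c-\varphi$ and $c+\varphi$, and the remaining load is unchanged. Thus $\Delta(t)=2\max\{0,|\varphi|-|t-c|\}$. ∎

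The key lemma says that the loads cannot be spread around all values at once. Its proof is deferred to the end of this section.

**Lemma 3.** For a universal algorithm, no run from $[u]$ has $\Delta(t)>0$ for all $t\in[\min_iu_i,\max_iu_i]$.

The last assertion of Theorem 1 is supplied by the family (4).

**Lemma 4.** Each $\mathcal A_p$ is universal and satisfies (6) with that $p$. For $\mathcal A_{-\infty}$, if any $K$ consecutive digraphs have a strongly connected union, then $V:=x_a-\min_ix_i$ satisfies
$$V(k+nK+1)\le\Big(1-\frac{1}{4K\,2^{nK}(2n)^n}\Big)V(k),\qquad \|(x,s)-(x_a\mathbf 1,0)\|_\infty\le nV.\tag{8}$$

*Proof.* *Case 1: $p=\pm\infty$.* By symmetry take $p=-\infty$. Here $V$ is the Lyapunov function of [3]. By (4), surpluses stay nonnegative and $\min_ix_i$ does not decrease, which gives (7). The second inequality in (8) holds because $nV=\sum_i(x_i-\min_jx_j)+\sum_is_i$ is a sum of nonnegative terms.

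Let $\sigma$ be the largest surplus at times $k,\ldots,k+K$. For $k\le l<k+K$ we have
$$0\le x_i(l)-\hat x_i(l)\le2s_i(l+1)\le2\sigma,$$
and hence $|x_i(l+1)-x_i(l)|\le\sigma$. An edge $(j,i)$ present at such a time $l$ gives $x_i(l)-x_j(l)\le2\sigma$, so $x_i(k)-x_j(k)\le2K\sigma$. Following paths from an agent of minimum state, we obtain
$$V(k)\le2(n-1)K\sigma+\sigma\le2nK\sigma .$$

In (4), an agent retains at least $1/2$ of its surplus and sends at least $1/(4n)$ of it along each edge. The surplus $\sigma$ reaches every agent by time $k+nK$, along a time-ordered path with at most $n-1$ edges. Thus $s_i(k+nK)\ge2^{-nK}(2n)^{1-n}\sigma$ for all $i$. In the next step the minimum state rises by at least a quarter of this amount. This proves (8), and hence universality.

*Case 2: $p$ finite.* Translate so that $p=0$. Then $\hat x_i=\theta_ix_i$ for some $\theta_i\in[0,1]$. So each step multiplies $(x,s)$ by a nonnegative column stochastic matrix, and $\|(x,s)\|_1$ does not increase. Moreover, $\mathcal A_0$ coincides with $\mathcal A_{-\infty}$ on the invariant set $(x,s)\ge0$, and with $\mathcal A_\infty$ on the invariant set $(x,s)\le0$. These facts give (6).

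Consider a trajectory on a jointly strongly connected digraph, and let $\Omega$ be its compact set of limit points. The $\ell_1$ norm is constant on $\Omega$. Fix $\omega\in\Omega$ and $T>nK$. There are finitely many digraph sequences of length $2T$. By passing to a subsequence of times, we therefore obtain a trajectory in $\Omega$ on $[-T,T]$ that passes through $\omega$ at time $0$ and is driven by a segment of $\mathcal G(\cdot)$. Its norm is constant, so terms of opposite signs are never added in the matrix multiplication.

Suppose that on this trajectory some surplus is nonzero, say positive, at a time in $[0,K]$. Then all surpluses are positive at time $nK$. All states are nonnegative at that time, since a positive multiple of $x_i$ is added to $s_i/4$.

Suppose instead that $s=0$ on $[0,K]$. Then $x$ is constant and $\hat x=x$ during these $K$ steps. An edge $(j,i)$ with $x_i>0$ now forces $x_j\ge x_i$, so either all states are positive or none is.

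In both situations $\Omega$ contains a point with no two entries of opposite signs. The constant norm on $\Omega$ is therefore $n|x_a|$, and $\Omega$ lies in one of the two invariant sets above. Apply (8), or its mirror image, on $[-T,0]$ and let $T\to\infty$. This gives $\omega=(x_a\mathbf 1,0)$. ∎

*Proof of Theorem 1.* By Lemma 4, only the existence and uniqueness of the pivot remain.

(Existence) For a compact interval $I$, let $\mathcal D(I)\subseteq C(I)$ consist of the restrictions to $I$ of the profiles of runs whose initial values lie in $I$.

*Step 1: There is a probability measure $\lambda$ on $I$ such that*
$$\int\Delta\,d\lambda\le0\quad\text{for all }\Delta\in\mathcal D(I).\tag{9}$$
Suppose that a convex combination of elements of $\mathcal D(I)$ is strictly positive on $I$. Perturb its coefficients to rationals and clear denominators. This gives a strictly positive sum of elements of $\mathcal D(I)$. The sum itself belongs to $\mathcal D(I)$, contradicting Lemma 3.

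Thus the convex hull of $\mathcal D(I)$ is disjoint from the open convex cone of strictly positive functions. By the Hahn–Banach theorem, some nonzero continuous linear functional is nonnegative on this cone and nonpositive on $\mathcal D(I)$. By the Riesz representation theorem, it is a positive multiple of a probability measure.

*Step 2: Exactly one point $q(I)\in I$ satisfies $\Delta(q(I))\le0$ for all $\Delta\in\mathcal D(I)$.* If the support of a probability measure contains two points $\alpha\ne\beta$, then the profile of Lemma 2 has a positive integral. So every measure satisfying (9) is a point mass. The average of two such measures also satisfies (9), so the point is unique.

*Step 3: If $J\subseteq I$, then $q(J)=\pi_J(q(I))$.* When $q(I)\in J$, this follows from uniqueness, because a run that starts in $J$ also starts in $I$.

Next, $q(I)$ depends continuously on the endpoints of $I$. Indeed, let $I_l\to I$ and suppose that $q(I_l)\to q'$ along a subsequence. Given a run from $[u]$ with $u\in I^n$, apply the same digraphs to the initial values $\pi_{I_l}(u_i)$. The resulting profile is nonpositive at $q(I_l)$. By (A3), the original profile is nonpositive at $q'$. Hence $q'=q(I)$.

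Now let $I=[\alpha,\beta]$, $J=[\alpha',\beta']$ and $q(I)<\alpha'$. The continuous function $t\mapsto q([t,\beta])$ is less than $\alpha'$ at $t=\alpha$ and at least $\alpha'$ at $t=\alpha'$. So it equals $\alpha'$ at some $t\in[\alpha,\alpha']$. The first case, applied to $J\subseteq[t,\beta]$, gives $q(J)=\alpha'$. The case $q(I)>\beta'$ is symmetric.

Finally, let $p\in[-\infty,\infty]$ be a limit point of $q([-R,R])$ as $R\to\infty$. Step 3 gives $q(I)=\pi_I(p)$ for every $I$, and Step 2 then gives (6).

(Uniqueness) Suppose that $p<p'$ both have the stated property, and choose $p<\alpha<\beta<p'$. The run of Lemma 2 would satisfy $\Delta(\alpha)\le0$ and $\Delta(\beta)\le0$, a contradiction. ∎

It remains to prove Lemma 3. Suppose that a run spreads the loads around every value. With many copies of it, averaging within suitable groups restores the initial values up to a small error. There is enough slack to absorb this error and to connect the groups. The process can then be repeated forever, which prevents consensus.

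We use the following theorem of Hardy, Littlewood and Pólya [14, Chs. 2 and 4]. If $y$ and $y'$ have the same length and the same sum, and $W_{y'}\le W_y$ on $\mathbb R$, then $y'=Py$ for some doubly stochastic matrix $P$.

*Proof of Lemma 3.* Suppose that a run on $n$ agents, with final loads $v$, has $\Delta\ge\gamma>0$ on $J:=[\min_iu_i,\max_iu_i]$. By Lemma 1(iii), $u$ is not constant. So $n\ge2$ and $J$ has length $|J|>0$.

Let $\Psi:X^n\to X^n$ be the continuous map defined by the digraphs of the run. Choose $0<\eta<|J|/4$ so small that $\|z(\Psi\xi)-v\|_1\le\gamma$ on the compact set
$$B:=\{\xi\in X^n:\|\xi-[u]\|_\infty\le\eta\}.$$
Then
$$W_{z(\Psi\xi)}\ge W_u\ \text{ on } J,\quad\text{for all }\xi\in B.\tag{10}$$
Let $C$ bound $|z(\zeta_i)|$ and $|f_1(\zeta_i)|$ for all $\zeta\in\Psi(B)$ and all $i$. Fix an integer $N>(4n+2)C/\eta$.

Consider $nN$ agents. Let $\mathcal S$ be the set of their configurations that have total load $N\mathbf 1^Tu$ and belong to $B^N$ after some reordering of the agents. This set is compact and contains the configuration made of $N$ copies of $[u]$. In every configuration of $\mathcal S$, two states differ by at least $|J|/2$.

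*Step 1: From each $\xi\in\mathcal S$, a finite sequence of digraphs with strongly connected union leads back to $\mathcal S$.*

First apply the digraphs of the run to each of the $N$ blocks of $n$ agents. Let $y\in\mathbb R^{nN}$ be the resulting loads. By (10), $W_y\ge NW_u$ on $J$. For $t\notin J$, conservation gives
$$W_y(t)\ge\Big|\sum_j(y_j-t)\Big|=NW_u(t).$$
Hence the vector made of $N$ copies of $u$ equals $Py$ for a doubly stochastic $P$. Adding the $N$ rows of $P$ that belong to each index $i$, we get an $n\times nN$ matrix $Q$ with
$$Q\ge0,\qquad\mathbf 1^TQ=\mathbf 1^T,\qquad Q\mathbf 1=N\mathbf 1,\qquad Qy=Nu .$$
These are $nN+2n$ linear equations, so we may take $Q$ to be a basic solution, with at most $nN+2n$ nonzero entries. Every column contains a nonzero entry, so at most $2n$ columns contain more than one. Call the corresponding agents *split*.

Put each unsplit agent $j$ in the group $i$ for which $Q_{ij}=1$. Group $i$ then has $N-r_i$ members, where $r_i:=\sum_{j\text{ split}}Q_{ij}$. The integers $r_i$ add up to the number of split agents, so these agents can be used to fill every group to size $N$. The total load of group $i$ then differs from $Nu_i$ by at most $2r_iC\le4nC$.

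Next, choose one agent from each group, and for one step use only a directed cycle through these $n$ agents. By (5), the load of each group changes by at most $2C$. The mean load $\bar y_i$ of group $i$ now satisfies
$$|\bar y_i-u_i|\le(4n+2)C/N<\eta .$$

Finally, repeat the digraph that is complete within each group and has no other edges. By universality, all members of group $i$ converge to $[\bar y_i]$. After a finite, positive number of steps, all members of every group $i$ are at distance strictly less than $\eta$ from $[u_i]$. The configuration is then in $\mathcal S$. The cycle and the complete digraphs together are strongly connected.

*Step 2: The lengths of these sequences can be bounded.*

The final inequalities in Step 1 are strict, and total load is conserved. By (A3), the sequence built for $\xi$ therefore works on a neighborhood of $\xi$ in $\mathcal S$. Finitely many such neighborhoods cover $\mathcal S$, so sequences of length at most some $L$ suffice.

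Start in $\mathcal S$ and concatenate these sequences forever. Any $2L$ consecutive digraphs contain a whole sequence, so the resulting dynamic digraph is jointly strongly connected. Yet the trajectory lies in $\mathcal S$ infinitely often and cannot converge to consensus. This contradicts universality. ∎

## V. Limits on Performance

In this section, algorithms satisfy (A1)–(A3) and trajectories start at rest. Conjugating an algorithm by $\xi\mapsto-\xi$ changes its pivot from $p$ to $-p$. So each statement for $p\le\min_ix_i(0)$ has a mirror image for $p\ge\max_ix_i(0)$. For every universal algorithm, at least one of the two applies to all inputs in some half-line.

Call an algorithm *translation invariant* if adding a constant to all initial states adds it to all loads at all times. Call it *odd* if negating the initial states negates all loads. The linear algorithm of [2] has both properties.

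**Corollary 1.** Consider a universal algorithm with pivot $p$.

(i) If it is translation invariant, then $p=\pm\infty$. If it is odd, then $p=0$. In particular, it cannot be both.

(ii) If $p\le m:=\min_ix_i(0)$, then for all $i$, $k$ and $d\ge1$,
$$0\le d\,f_d(\xi_i(k))\le z_i(k)-m .\tag{11}$$

*Proof.* (i) Under translation invariance, (6) also holds with $p+c$ in place of $p$, for every real $c$. Under oddness, it also holds with $-p$. The claims follow from the uniqueness of the pivot.

(ii) Add $d$ agents that start at $[m]$ and are isolated before time $k$. At time $k$ use only the edges from $i$ to these agents. Their loads become $m+f_d(\xi_i(k))$, and the load of $i$ becomes $z_i(k)-df_d(\xi_i(k))$. Now apply (7). ∎

Under the surplus update (3), the transfer is a positive multiple of $s_i$. Thus, whichever continuous state update replaces (2), a universal translation-invariant algorithm must keep all surpluses nonnegative or keep all of them nonpositive.

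The next theorem shows that (7) is sharp for *every* universal algorithm. Apart from three spare agents, any distribution allowed by (7) and by conservation can be approached.

**Theorem 2.** Consider a universal algorithm with pivot $p$. Let $n\ge4$ and $u\in\mathbb R^n$, with $p\le m:=u_1=\min_iu_i$. Let $v\in\mathbb R^n$ satisfy
$$v\ge m\mathbf 1,\qquad\mathbf 1^Tv=\mathbf 1^Tu,\qquad v_1=v_2=v_3=m .$$
Then suitable finite sequences of digraphs take $[u]$ arbitrarily close to $[v]$.

*Proof.* Write $y\Rightarrow y'$ if $[y']$ lies in the closure of the set of configurations reachable from $[y]$. This relation is closed in $y'$, and it is transitive by (A3). We use only vectors $y\ge m\mathbf 1$ with $y_1=m$, and call $y_i-m$ the *excess* of agent $i$. Two operations are available on distinct agents $i,h\neq1$.

*Averaging.* The values $y_i$ and $y_h$ can both be replaced by their mean. Let the two agents send to each other repeatedly while the others are isolated.

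*Merging.* The whole excess of $i$ can be moved to $h$. To see this, suppose that $y_i>m$, and let only agents $1$ and $i$ send to each other. Their loads must eventually change, so there is a first time at which one of them has a nonzero transfer. At that time $z_1=m$ and $z_i=y_i$. By (11), this is a transfer $\varphi\in(0,y_i-m]$ of agent $i$. Use only the edge $(i,h)$ at that time, and isolate all agents afterwards. Each isolated agent converges to rest, so
$$y\Rightarrow y+\varphi(e_h-e_i),$$
where $e_i$ is the $i$th unit vector. The set of $t\in[0,y_i-m]$ with $y\Rightarrow y+t(e_h-e_i)$ is closed and contains $0$. By what was just shown and by transitivity, its maximum is $y_i-m$.

Now merge all excess into agent $4$. Suppose inductively, for $4\le h<n$, that each agent $i<h$ has value $v_i$ and that agent $h$ holds all the remaining excess $E=\sum_{i\ge h}(v_i-m)$. If $E=0$, we are done. Otherwise merge $h$ into agent $2$, and write
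$$(v_h-m)/E=\sum_{l\ge1}\delta_l2^{-l},\qquad\delta_l\in\{0,1\}.$$
In round $l$, average agents $2$ and $3$. Then merge agent $3$, whose excess is $2^{-l}E$, into $h$ if $\delta_l=1$ and into $h+1$ otherwise. In the limit, agents $2$ and $3$ have no excess, agent $h$ has value $v_h$, and agent $h+1$ holds the remainder. Induction gives $u\Rightarrow v$. ∎

For instance, from $u=(m,m+1,\ldots,m+1)$, one state can be driven arbitrarily close to $m+n-1$. The finite sequence, whose length depends on the algorithm, can be continued to a jointly strongly connected one. So every universal algorithm can overshoot the initial range by nearly $n-2$ times its length.

Finally, we consider speed. Let $\mathcal H_n$ be the strongly connected static digraph in which $i$ sends to every $j\le i+1$ with $j\ne i$. It is a standard example on which a random walk has very large hitting times. The flow count below is elementary; Theorem 1 is what makes it apply to all universal algorithms.

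**Corollary 2.** For every universal algorithm and every $n\ge3$, there is an initial state of range one for which, on $\mathcal H_n$,
$$\|(x(T),s(T))-(x_a\mathbf 1,0)\|_\infty\le\frac1{4n}\quad\Longrightarrow\quad T\ge\frac{(n-2)!}{2n}.$$
This is optimal within the class up to a factor $2^{O(n)}$.

*Proof.* By reflection, assume that $p<\infty$. Take a real $m\ge p$ and $x(0)=(m+1,m,\ldots,m)$. Let $\varphi_i:=\sum_{k<T}f_{d_i}(\xi_i(k))$. By (7) and conservation, all loads lie in $[m,m+1]$. So (11) gives $\varphi_i\ge0$ and $\varphi_1\le T$. For $i<n$, summing (5) over time and over the agents $j>i$ gives
$$0\le\sum_{j>i}\big(z_j(T)-m\big)=\varphi_i-i\sum_{j>i}\varphi_j .$$
Hence $\varphi_{i+1}\le\varphi_i/i$, and
$$z_n(T)-m\le\varphi_{n-1}\le T/(n-2)!\,.$$
Since $x_a=m+1/n$, the stated accuracy requires $z_n(T)-m\ge1/(2n)$. This proves the lower bound.

By (8) with $K=1$, the algorithm $\mathcal A_{-\infty}$ reaches this accuracy within $(n+1)\lceil4(4n)^n\ln(4n^2)\rceil=n!\,2^{O(n)}$ steps. This holds for every input of range one and every strongly connected static digraph. ∎

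## VI. Examples

The first example makes the obstruction of Lemma 3 explicit. Take the linear algorithm of [2], that is, (2)–(3) with the minimum in (2) replaced by its second argument. Use three agents and any constant parameters $a,b,\epsilon\in(0,1)$ with $b+\epsilon<1$. Put $\theta:=ab$, and describe a rest configuration by its gaps $g_1=u_2-u_1$ and $g_2=u_3-u_2$.

Apply the edge $(1,2)$, then the edge $(2,3)$, and then $L$ empty digraphs. Agent $2$ acquires the surplus $ag_1$ and passes $\theta g_1$ to agent $3$. The mirror sequence uses $(3,2)$ and $(2,1)$ instead. As $L\to\infty$, the two sequences act on the gaps by
$$\begin{bmatrix}1-\theta&0\\2\theta&1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1&2\theta\\0&1-\theta\end{bmatrix}.$$
Their product is nonnegative with column sums at least $1+\theta$, so its spectral radius is at least $1+\theta$. By continuity of eigenvalues, alternating the two sequences makes the linear algorithm unstable for large $L$, although the dynamic digraph is jointly strongly connected. With the switching rule and $u_1<u_2<u_3$, the mirror sequence moves no load from rest. Only the first matrix remains in the limit, and repeating it performs the merging operation of Theorem 2.

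The second example shows that Definition 1 cannot be weakened to convergence from rest. Run $\mathcal A_{-\infty}$ and $\mathcal A_\infty$ side by side. Let $(x_i,s_i)$ be the mean of the two pairs of variables, and let $w_i$ be their difference. This algorithm satisfies (A1)–(A3), is odd and translation invariant, and converges from rest to $[x_a\mathbf 1]$ on every jointly strongly connected digraph. It is not universal, because it also conserves the difference between the two total loads.

Push-sum [8] shows how much speed a second conserved quantity can buy. On $\mathcal H_n$, with weights $1/(d_i+1)$, every agent gives at least $1/n$ of its mass to agent $1$. So zero-sum vectors contract in $\ell_1$ by a factor $1-1/n$ per step, while induction shows that the denominator of agent $i$ stays at least $n^{1-i}$. For the input of Corollary 2, the error of the estimates at time $k$ is therefore at most $2n^{n-1}(1-1/n)^k$. It falls below $1/(4n)$ in $O(n^2\log n)$ steps.

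## VII. Conclusions

We have shown that every continuous, anonymous, time-invariant surplus-based algorithm that converges globally on all jointly strongly connected digraphs has a unique pivot. If it is translation invariant, then up to reflection its loads obey the same minimum principle as in the algorithm of Cai and Ishii. Within this class, symmetry breaking, overshoot linear in $n$, and factorial worst-case time cannot be avoided.

An algorithm that improves on these must give up one of the hypotheses, for example by using identifiers, the network size, time-varying or discontinuous updates, or a second conserved quantity. The corresponding classification for vector-valued states remains open.

## References

[1] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, no. 9, pp. 1520–1533, 2004.

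[2] K. Cai and H. Ishii, "Average consensus on general strongly connected digraphs," *Automatica*, vol. 48, no. 11, pp. 2750–2761, 2012.

[3] K. Cai and H. Ishii, "Average consensus on arbitrary strongly connected digraphs with time-varying topologies," arXiv:1305.7182, 2013.

[4] A. Olshevsky and J. N. Tsitsiklis, "Convergence speed in distributed consensus and averaging," *SIAM J. Control Optim.*, vol. 48, no. 1, pp. 33–55, 2009.

[5] F. Wang, Y. He, S. Alghunaim, and K. Yuan, "On the limits of stochastic Push-Pull over time-varying digraphs," arXiv:2610.32422, 2026.

[6] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[7] J. M. Hendrickx and J. N. Tsitsiklis, "Fundamental limitations for anonymous distributed systems with broadcast communications," in *Proc. 53rd Allerton Conf. on Communication, Control, and Computing*, 2015.

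[8] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. 44th IEEE Symp. on Foundations of Computer Science*, 2003, pp. 482–491.

[9] A. Olshevsky, I. Ch. Paschalidis, and A. Spiridonoff, "Fully asynchronous push-sum with growing intercommunication intervals," arXiv:1802.08634, 2018.

[10] G. A. Di Luna and G. Viglietta, "Computation in anonymous directed dynamic networks: Exact worst-case termination time and network-wise intractability," arXiv:2611.01761, 2026.

[11] M. Feinberg and R. Lavine, "Thermodynamics based on the Hahn–Banach theorem: The Clausius inequality," *Arch. Rational Mech. Anal.*, vol. 82, pp. 203–293, 1983.

[12] H. Moulin, "Generalized Condorcet-winners for single peaked and single-plateau preferences," *Social Choice and Welfare*, vol. 1, pp. 127–147, 1984.

[13] T. Hattori and S. Takesue, "Additive conserved quantities in discrete-time lattice dynamical systems," *Physica D*, vol. 49, pp. 295–322, 1991.

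[14] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.
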